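# Efficient Learning of Majorities with Nasty Noise Needs Large Samples, Assuming Sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

The composition theorem of Bshouty, Eiron and Kushilevitz learns, in polynomial time and under nasty noise, any boolean combination of $k$ concepts from a suitable base class of constant VC-dimension $v$. It uses $k^{O(v2^v)}$ examples. We ask whether a large sample is still needed when the combination is a majority vote. In this case $O(k\log k)$ examples suffice in unbounded time, and $O(k^2)$ suffice in polynomial time under random classification noise.

Assuming the standard conjecture on learning sparse parities with noise (sparse LPN), we prove two lower bounds. They hold at every positive constant rate of nasty label noise, for every constant error below $1/2$, and for arbitrary efficiently computable hypotheses. First, in a *fixed* dimension $d$, no polynomial-time algorithm learns majorities of $k$ half-spaces from $O(k^\gamma)$ examples for any $\gamma<d/2$, even under the uniform distribution on the cube. Second, for every integer $c\ge2$ there is a base class of VC-dimension at most $2+\log_2(c-1)$ for which every exponent below $c$ is impossible, while exponent $c$ is attained, up to logarithmic factors, for errors above twice the noise rate. The exponent in the composition theorem must therefore be exponential in $v$, even for majorities. For statistical query algorithms we prove, without any assumption, a distribution-free lower bound for half-spaces with every exponent below $d$.

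## 1 Introduction

In the *Nasty Noise* model of Bshouty, Eiron and Kushilevitz [14], an adversary inspects the sample of a PAC learner and corrupts about an $\eta$ fraction of it. They showed that $2\eta$ is the limiting error for deterministic hypotheses; the limits for randomized hypotheses were recently found by Blanc [11]. The main algorithmic result of [14] is a composition theorem. If a class $\mathcal C$ is efficiently learnable with hypotheses of constant VC-dimension $v$, then all functions $f(g_1,\dots,g_k)$ with $g_i\in\mathcal C$ are efficiently learnable with error $2\eta+\Delta$. The principal example is the class of half-spaces in a fixed dimension.

The algorithm cuts the instance space into cells and learns the label of each cell separately. For fixed accuracy and confidence it takes $k^{O(v2^v)}$ examples. When $f$ is arbitrary, a sample as large as the number of cells of the target is unavoidable, since each cell may have its own label. This argument does not apply to a simple $f$. Majorities of $k$ concepts, which include threshold networks with one hidden layer and unit output weights, have VC-dimension $O(k\log k)$. One might therefore hope to learn them efficiently with an exponent that does not depend on the base class.

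We show that this is impossible if sparse LPN is hard. Call the infimum of those $\gamma$ for which $O(k^\gamma)$ examples suffice the *sample exponent*. Table 1 summarizes the results.

| Noise | Time | Half-spaces in $\mathbb R^d$, $d\ge2$ | The class $\mathcal C_c$ of Section 4 |
|---|---|---|---|
| Nasty | unbounded | at most $1$ | at most $1$ |
| None, or random classification | polynomial | at most $2$ | at most $2$ |
| Malicious or nasty | polynomial | between $d/2$ and $d$ | exactly $c$ |

Table 1: Sample exponents for distribution-free learning of majorities, for fixed $0<2\eta<\epsilon<1/2$. The lower bounds assume the sparse LPN conjecture.

Section 3 proves the conditional lower bound for half-spaces. It holds for the uniform distribution on $[0,1)^d$, against an adversary that only flips labels. It separates efficient from inefficient learning for $d\ge3$, and nasty noise from random classification noise for $d\ge5$.

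Section 4 constructs the classes $\mathcal C_c$, whose instances have length polynomial in $k$ in the hard cases. Consider the base classes of VC-dimension at most $v$ whose behaviors on a sample can be listed efficiently. Under a weak form of the conjecture, the worst sample exponent among them lies between $2^{v-1}$ and $2^{v+1}-1$.

Section 5 is unconditional. For any $d\ge2$ and $\gamma<d$, it exhibits $k^\gamma$ points in $\mathbb R^d$ on which majorities of $k$ half-spaces approximate a $k^{\Omega(1)}$-wise independent labeling. This gives a lower bound with exponent $d$ for statistical query algorithms, already in the plane. Section 6 proves the upper bounds in the table. They use standard methods and are included for comparison.

Gaps between statistical and computational sample size are known for classes designed for the purpose [17, 12]. Daniely, Linial and Shalev-Shwartz [16] proved a conditional gap, of less than quadratic size, for agnostic learning of half-spaces over 3-sparse vectors. The closest work is that of Daniely [15], who derived hardness of learning one half-space with adversarial label noise from hardness of refuting random XOR formulas. We take from him the idea of replacing a parity by the sign of a low-degree polynomial; the polynomial goes back to [5]. In both [15] and [16] the Euclidean dimension grows with the size of the problem. One may also view the features of [15], at a fixed arity, as a base class, but the resulting exponent is at most linear in its VC-dimension. Noise-free voting over classes of bounded VC-dimension is studied in [3].

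The new steps here are the embedding in a fixed dimension and the reduction of the VC-dimension to the logarithm of the exponent. The first reads the variables of a parity from the digits of a point, and then uses Barron's passage from Fourier sums to threshold units [8]. The second uses the polynomial designs of Nisan and Wigderson [21]. We know of no earlier gap of this kind for half-spaces in a fixed dimension.

## 2 Preliminaries

We identify a concept with its set of positive points, and write $[N]=\{0,\dots,N-1\}$. The base class and the parameters $\eta,\epsilon\in(0,1/2)$ and $\delta\in(0,1)$ are fixed, and constants in $O(\cdot)$ may depend on them. We put $\kappa=1/2-\epsilon$.

### 2.1 Learning in the Presence of Noise

Let $F$ be the target and $D$ the distribution of instances. In the *Nasty Sample Noise* (NSN) model, the adversary sees $m$ independent examples $(x,F(x))$, selects some, and replaces them arbitrarily. The number selected must be binomial with parameters $m$ and $\eta$. As in [11], a selected example may be left unchanged.

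There are three restrictions of this model. With *Nasty Classification Noise* (NCN) only labels are altered. With *Malicious Noise* each example is selected independently with probability $\eta$, regardless of its value. With *Random Classification Noise* each label is flipped independently with probability $\eta$.

**Definition 1:** An *efficient learner* receives a size bound $k$ and requests $m(k)$ examples. It runs in time polynomial in $k$ and the length of the instances, and outputs a possibly randomized hypothesis $h$ that can be evaluated in such time. With probability at least $1-\delta$ it must achieve $\Pr_{x\sim D}[h(x)\ne F(x)]\le\epsilon$.

As in the composition theorem of [14], the sample size does not depend on the length of the instances. For points with real coordinates, the learner reads binary digits on demand and runs in time polynomial in $k$.

**Lemma 1:** Let $P$ be a distribution on labeled examples $(x,y)$, with marginal $D$ and with $\beta_0=\Pr_P[y\ne F(x)]\le\eta$. Let $D'$ be the distribution of $x$ conditioned on $y=F(x)$. An i.i.d. sample from $P$ can be produced by an NCN adversary for $(F,D)$, and by a malicious adversary for $(F,D')$. In either case, a hypothesis of error at most $\epsilon$ satisfies $\Pr_P[h(x)\ne y]\le\epsilon+\beta_0$.

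**Proof:** The NCN adversary treats the examples independently. It flips the label of $x$ with probability $\Pr_P[y\ne F(x)\mid x]$. If it does not flip, it selects the example without changing it with probability $(\eta-\beta_0)/(1-\beta_0)$. Each example is thus selected with probability exactly $\eta$.

The malicious adversary, when allowed to act, draws with probability $\beta_0/\eta$ from $P$ conditioned on $y\neq F(x)$, and otherwise changes nothing. The last assertion follows from a union bound. □

### 2.2 Majorities of Concepts

All our base classes contain the empty set. For a concept $g$, let $\hat g=2g-1$.

**Definition 2:** The class $\mathrm{Maj}_k(\mathcal C)$ consists of the functions $\mathbf 1[\pm\hat g_1\pm\dots\pm\hat g_{k'}>0]$, where $k'\le k$ is odd and the $g_i\in\mathcal C$ need not be distinct.

Let $\mathrm{HS}_d$ consist of the open and closed half-spaces of $\mathbb R^d$, together with $\emptyset$ and $\mathbb R^d$. It is closed under complements, so for this class the signs in Definition 2 are superfluous. The *weight* of a linear combination, or of a polynomial, is the sum of the absolute values of its coefficients.

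**Lemma 2:** If $G=\sum_jw_jg_j$ is an integer combination of concepts of $\mathcal C$ of weight at most $\omega$, then $\mathbf 1[G>0]\in\mathrm{Maj}_{2\omega+1}(\mathcal C)$.

**Proof:** We have $2G-1=\sum_jw_j\hat g_j+(\sum_jw_j-1)$. Using the empty concept for the constant, this is a sum of at most $2\omega+1$ terms $\pm\hat g$. Their number is odd because $2G-1$ is odd. □

A class is *listable* if a polynomial-time algorithm, given a finite set of points, outputs one concept for each behavior of the class on that set. The concepts must be evaluable in polynomial time. A listable class of constant VC-dimension is properly PAC-learnable in polynomial time, so the composition theorem of [14] applies to it.

A class has *cell exponent* $c$ if any $L$ of its concepts divide the instance space into $O(L^c)$ nonempty cells. The class $\mathrm{HS}_d$ is listable on rational points and has cell exponent $d$. By Assouad's bound on the dual VC-dimension [6] and Sauer's lemma, every class of VC-dimension $v$ has cell exponent $2^{v+1}-1$.

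### 2.3 Sparse Parities with Noise

Fix an arity $t$ and a noise rate $\zeta$. A *secret* consists of $t$ uniformly random tables $z_i:[N]\to\{0,1\}$. An *equation* is a pair $(e,b)$ with $e$ uniform in $[N]^t$. In a *planted* list of equations there is one secret, and
$$b=z_1(e_1)\oplus\dots\oplus z_t(e_t),$$
flipped independently with probability $\zeta$. In a *null* list the bits $b$ are independent fair coins.

**Hypothesis H($\alpha$):** For every $\zeta\in(0,1/2)$ there are infinitely many $t$ such that every randomized polynomial-time algorithm has advantage $o(1)$, as $N\to\infty$, in distinguishing planted from null lists of $\lfloor N^{\alpha t}\rfloor$ equations.

The *sparse LPN conjecture* asserts H($\alpha$) for all $0<\alpha<1/2$. Assumptions of this type were introduced in [18, 1, 4]. Polynomial-time algorithms are known from roughly $N^{t/2}$ equations [2], and there are matching sum-of-squares lower bounds for refutation [20].

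The conjecture is often stated for random $t$-subsets of a single set of variables. That form implies ours. Split $tN$ variables into $t$ equal blocks, and keep the constant fraction of equations that meet every block.

The next lemma is essentially from [5, 15].

**Lemma 3:** Let $\xi_1,\dots,\xi_t$ be independent, possibly biased, bits and let $0<\sigma<1$. There is a multilinear integer polynomial $p$, of degree at most $\sigma t$ and weight at most $W=(4t)^t$, that takes odd values on $\{0,1\}^t$ and satisfies
$$\Pr\big[\mathbf 1[p(\xi)>0]\ne\xi_1\oplus\dots\oplus\xi_t\big]\le\frac1{\sigma^2t}.$$

**Proof:** We may assume $\sigma^2t>1$. Let $u=\sum_i\xi_i$, and let $\{a,\dots,b\}$ be the integers of $[0,t]$ within $\sigma t/2$ of $\mathbf E u$. By Chebyshev's inequality, $u$ lies outside this set with probability at most $1/(\sigma^2t)$. Let $p$ be the multilinear form of
$$(-1)^{b+1}\prod_{j=a}^{b-1}(2u-2j-1).$$
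Each factor is odd and has weight at most $4t$. For $a\le u\le b$ exactly $b-u$ factors are negative, so $p>0$ precisely when $u$ is odd. □

## 3 Lower Bound for Half-Spaces

**Theorem 1:** Assume H($\alpha$). Let $d\ge1$ and $0<\gamma<\alpha d$. No efficient learner learns $\mathrm{Maj}_k(\mathrm{HS}_d)$ from $O(k^\gamma)$ examples under NCN of rate $\eta$, even when $D$ is known to be uniform on $[0,1)^d$. The same bound holds for distribution-free learning under malicious noise. In particular, the sparse LPN conjecture excludes every $\gamma<d/2$.

The idea is to store the $t$ indices of an equation in the base-$N$ digits of a point, about $t/d$ in each coordinate. A function of a few digits is close to a short Fourier sum whose frequencies are at most about $N^{t/d}$. Each term of that sum is constant on parallel hyperplanes, and so costs about $N^{t/d}$ half-spaces. By Lemma 3, functions of few digits suffice to determine most values of the parity. The target therefore has size about $N^{t/d}$, while $N^{\alpha t}$ of its noisy labels look random.

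We need two lemmas. The first follows the method of [8].

**Lemma 4:** Let $G(x)=\sum_{\nu=1}^TA_\nu\cos(2\pi\langle a_\nu,x\rangle+\phi_\nu)$, where $|A_\nu|\le A$, $\|a_\nu\|_1\le B$, and $A,B\ge1$. For some $k=O(T^2AB)$ there is $F\in\mathrm{Maj}_k(\mathrm{HS}_d)$ that equals $\mathbf 1[G>0]$ at every point of $[0,1)^d$ where $|G|\ge1/2$.

**Proof:** A term of $4TG$ has the form $u(s)$, where $s=\langle a_\nu,x\rangle$ lies in an interval $[s_0,s_0+B]$. The function $u$ is bounded by $4TA$ and is $\Lambda$-Lipschitz for $\Lambda=8\pi TA$. Put $s_j=s_0+j/\Lambda$, and let $n_j$ be an integer nearest to $u(s_j)$. Then $|n_j-n_{j-1}|\le2$, and
$$n_0+\sum_{1\le j\le\Lambda B}(n_j-n_{j-1})\,\mathbf 1[\langle a_\nu,x\rangle\ge s_j]$$
is within $3/2$ of $u(s)$. This is an integer combination of half-spaces of weight $O(TAB)$.

The sum of these $T$ combinations is within $3T/2$ of $4TG$. Where $|G|\ge1/2$ we have $|4TG|\ge2T$, so the signs agree. Now apply Lemma 2. □

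Let $r=\lceil t/d\rceil$. Assign to the indices $i=1,\dots,t$ distinct pairs $(\ell,j)$ with $1\le\ell\le d$ and $0\le j<r$, and put
$$\theta_i(x)=N^jx_\ell\bmod1,\qquad e_i(x)=\lfloor N\theta_i(x)\rfloor.$$
Thus $e_i(x)$ is digit number $j+1$ of $x_\ell$ in base $N$. For uniform $x$, each $\theta_i(x)$ is uniform in $[0,1)$, and the vector $e(x)$ is uniform in $[N]^t$.

**Lemma 5:** Let $\beta,\sigma\in(0,1)$ and $t\ge72/(\sigma^2\beta)$. For all large $N$ and every secret $z$, there is $F\in\mathrm{Maj}_k(\mathrm{HS}_d)$ with $k\le N^{(1/d+\sigma)t}$ such that, for uniform $x\in[0,1)^d$,
$$\Pr\big[F(x)\ne z_1(e_1(x))\oplus\dots\oplus z_t(e_t(x))\big]\le\beta.$$

**Proof:** Constants in this proof may depend on $t$. Put $\sigma_0=\sigma/6$, and apply Lemma 3 with parameter $\sigma_0$ to the independent bits $\xi_i=z_i(e_i(x))$. The resulting polynomial $p$ has degree at most $\sigma_0t$ and errs with probability at most $\beta/2$.

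We first smooth the tables. Let $\psi_i$ be the convolution, on the circle $\mathbb R/\mathbb Z$, of the step function $z_i(\lfloor N\theta\rfloor)$ with the Fejér kernel
$$K(\theta)=\frac{\sin^2(\pi N^2\theta)}{N^2\sin^2(\pi\theta)}.$$
The kernel is a probability density and a trigonometric polynomial of degree less than $N^2$. Hence $0\le\psi_i\le1$, and $\psi_i$ is a trigonometric polynomial of degree less than $N^2$ with coefficients of modulus at most 1.

For $|\theta|\le1/2$ we have $K(\theta)\le1/(4N^2\theta^2)$. So $K$ has mass at most $N^{-1/2}$ outside $|\theta|\le N^{-3/2}$. Therefore $\psi_i(\theta)$ is within $N^{-1/2}$ of the step function unless $\theta$ is within $N^{-3/2}$ of a multiple of $1/N$. The exceptional set has measure at most $2N^{-1/2}$.

Now define
$$G(x)=p\big(\psi_1(\theta_1(x)),\dots,\psi_t(\theta_t(x))\big).$$
For large $N$, outside a set of measure $2tN^{-1/2}\le\beta/2$, we have
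$$|G(x)-p(\xi)|\le WtN^{-1/2}\le\tfrac12.$$
Since $p(\xi)$ is odd, at such a point $|G(x)|\ge1/2$ and $G(x)$ has the sign of $p(\xi)$.

Each $\psi_i(\theta_i(x))$ is a sum of fewer than $2N^2$ complex exponentials in $x$, with frequency vectors of $\ell_1$-norm at most $N^{r+1}$. Expand the monomials of $p$ and take real parts. This puts $G$ in the form of Lemma 4, with
$$T\le2^t(2N^2)^{\sigma_0t},\qquad A=W,\qquad B=tN^{r+1}.$$
We obtain a majority $F$ of size $O(N^{4\sigma_0t+t/d+2})$. Since $\sigma_0t\ge2$, this size is at most $N^{(1/d+\sigma)t}$ for large $N$. The function $F$ equals the parity outside two events, each of probability at most $\beta/2$. □

**Proof of Theorem 1:** Suppose that such a learner exists. Put $\beta=\zeta=\frac12\min(\eta,\kappa/4)$, and choose $\sigma\in(0,1)$ with $\gamma(1/d+\sigma)<\alpha$. Fix an arity $t\ge72/(\sigma^2\beta)$ supplied by H($\alpha$). Let $N$ be a large power of two, and put
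$$n=\lfloor N^{\alpha t}\rfloor,\qquad k=\lfloor N^{(1/d+\sigma)t}\rfloor.$$
The learner requests $m=O(k^\gamma)=o(n)$ examples. Given $n$ equations, we proceed as follows.

**Algorithm Distinguish:**

1. Replace each equation $(e,b)$ by an example $(x,b)$, where $x$ is uniform subject to $e(x)=e$.
2. Run the learner on the first $m$ examples to obtain $h$.
3. Accept if $h$ errs on at most a $1/2-\kappa/2$ fraction of the other $n-m$ examples.

In step 1, the equation fixes some binary digits of $x$. The others are fair coins, tossed when they are read. We reject if the learner or its hypothesis exceeds its time bound. The running time is thus polynomial in $N$.

Suppose the list is planted, and fix its secret. The examples are i.i.d. and their points are uniform. Each label differs from the function $F$ of Lemma 5 with probability at most $2\beta\le\eta$. By Lemma 1, in either noise model, with probability at least $1-\delta$ the error of $h$ on a fresh example is at most
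$$\epsilon+2\beta\le\frac12-\frac{3\kappa}4.$$
By Hoeffding's inequality we accept with probability at least $1-\delta-o(1)$.

If the list is null, the labels in step 3 are fair coins independent of the predictions, and we accept with probability $o(1)$. This contradicts H($\alpha$). □

The bound carries over to NSN, which includes NCN. Since the examples in the proof are i.i.d., it also applies to agnostic learning with any constant approximation ratio.

## 4 Tight Lower Bound for General Base Classes

We now construct base classes for which, under the hypothesis, learning cell by cell has the best possible exponent. Any positive $\alpha$ suffices here.

**Theorem 2:** For every integer $c\ge2$ there is a class $\mathcal C_c$ with the following properties.

1. It is listable, has cell exponent $c$, and has VC-dimension at most $2+\log_2(c-1)$.
2. If H($\alpha$) holds for some $\alpha>0$, then for every $0<\gamma<c$ there is no efficient distribution-free learner for $\mathrm{Maj}_k(\mathcal C_c)$ that uses $O(k^\gamma)$ examples, under NCN or under malicious noise of rate $\eta$.

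Lemma 3 suggests taking one concept for each possible value of a few indices of an equation. Two equations may then lie in many common concepts, which permits a large VC-dimension. We prevent this by naming the equations with distinct polynomials of degree less than $c$ over $\mathbb F_q$. Each concept is split into $q$ pieces according to one value of the polynomial. This multiplies the size of the target by $q$, and it accommodates $q^c$ equations.

**Definition 3:** A *directory* is a triple $\Gamma=(q,R,\Phi)$. Here $q$ is a prime, $1\le R\le q$, and $\Phi$ is an explicit table holding a string $\Phi(\pi,a)$ for every $a\in[R]$ and every polynomial $\pi$ over $\mathbb F_q$ of degree less than $c$. The instances are the pairs $(\Gamma,\pi)$. The class $\mathcal C_c$ consists of $\emptyset$ and the sets
$$g_{\Gamma,a,b,u}=\{(\Gamma,\pi):\ \pi(a)=b,\ \Phi(\pi,a)=u\},$$
where $a\in[R]$, $b\in\mathbb F_q$, and $u$ is a string.

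**Proof of Theorem 2:** An instance lies in at most $R$ concepts, which can be read from its description. Given a set of instances, these concepts and $\emptyset$ realize all behaviors on it. So the class is listable.

Two distinct instances lie together in at most $c-1$ concepts. Indeed, they must have the same directory, each $a$ contributes at most one concept, and their polynomials agree at no more than $c-1$ values of $a$.

If $v\ge2$ points are shattered, then $2^{v-2}$ different concepts contain the first two. Hence $2^{v-2}\le c-1$.

Next take $L$ distinct concepts. A cell contained in at least $c$ of them is determined by any $c$ of those, since their intersection is a single point. Any other cell is determined by the fewer than $c$ concepts containing it. So there are at most $\sum_{i\le c}\binom Li$ cells. This proves part 1.

For part 2, suppose that such a learner exists. Put $\beta=\zeta=\frac14\min(\eta,\kappa/4)$, and choose $\sigma\in(0,1)$ with $\gamma(\alpha/c+2\sigma)<\alpha$. Fix an arity $t\ge1/(\sigma^2\beta)$ supplied by H($\alpha$). Let $S_0,\dots,S_{R-1}$ be the subsets of $\{1,\dots,t\}$ of size at most $\sigma t$.

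Given $n=\lfloor N^{\alpha t}\rfloor$ equations, let $q$ be the largest prime with $q^c\le n$. For large $N$ we have $q\ge R$, and $q^c\ge n/2^c$ by Bertrand's postulate. Name the first $q^c$ equations $(e^\pi,b^\pi)$, one for each polynomial $\pi$. Let $\Phi(\pi,a)$ be the restriction of $e^\pi$ to $S_a$. This defines a directory $\Gamma$ of size polynomial in $N$ that does not depend on the bits $b^\pi$. Let $P$ be uniform on the $q^c$ examples $((\Gamma,\pi),b^\pi)$.

Suppose the list is planted, and fix its secret $z$. Apply Lemma 3 to the bits $z_i(e_i)$ for uniform $e$, and write $p(\xi)=\sum_aw_a\prod_{i\in S_a}\xi_i$. Define
$$G=\sum_{a\in[R]}\ \sum_{b\in\mathbb F_q}\ \sum_{u\in[N]^{S_a}}\Big(w_a\prod_{i\in S_a}z_i(u_i)\Big)\,g_{\Gamma,a,b,u}.$$
At the instance $(\Gamma,\pi)$, exactly one concept $g_{\Gamma,a,b,u}$ equals 1 for each $a$. Therefore
$$G(\Gamma,\pi)=p\big(z_1(e^\pi_1),\dots,z_t(e^\pi_t)\big).$$
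The weight of $G$ is at most $WqN^{\sigma t}$. By Lemma 2, for large $N$,
$$F=\mathbf 1[G>0]\in\mathrm{Maj}_k(\mathcal C_c),\qquad\text{where } k=\lfloor N^{(\alpha/c+2\sigma)t}\rfloor.$$
The events $F(\Gamma,\pi)\ne b^\pi$ are independent, and each has probability at most $2\beta$. So with probability $1-o(1)$ over the list, $\Pr_P[y\ne F(x)]\le4\beta\le\eta$.

The distinguisher draws $m=O(k^\gamma)=o(q^c)$ independent examples from $P$ and runs the learner on them. It accepts if the hypothesis errs on at most a $1/2-\kappa/2$ fraction of all $q^c$ examples.

For a planted list, Lemma 1 bounds the error on $P$ by $\epsilon+4\beta\le1/2-3\kappa/4$ with probability at least $1-\delta-o(1)$. Hoeffding's inequality handles the coins of the hypothesis, so we accept with probability at least $1-\delta-o(1)$. For a null list, the labels of the $(1-o(1))q^c$ examples that were not drawn are fair coins independent of the predictions. We then accept with probability $o(1)$, contradicting H($\alpha$). □

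Combining this with Theorem 5 below, and taking $c=2^{v-1}$ for the second assertion, gives the following.

**Corollary 3:** Assume H($\alpha$) for some $\alpha>0$, and let $2\eta<\epsilon<1/2$. Under malicious noise, NCN or NSN, the sample exponent of efficiently learning $\mathrm{Maj}_k(\mathcal C_c)$ is exactly $c$. For $v\ge2$, the supremum of this exponent over listable base classes of VC-dimension at most $v$ lies between $2^{v-1}$ and $2^{v+1}-1$.

## 5 Unconditional Lower Bound

The reduction of Section 3 stops at $d/2$ because random equations become easy at about $N^{t/2}$. A different point set reaches the cell exponent $d$, for restricted kinds of algorithms.

**Theorem 4:** Let $d\ge2$, $0<\gamma<d$ and $0<\beta<1$.

1. There is $\mu>0$ such that, for all large $k$, there are a set $X\subset\mathbb Z^d$ with $|X|\ge k^\gamma$ and a random function $f:X\to\{0,1\}$ with two properties. The values of $f$ at any $k^\mu$ or fewer points are independent fair coins. With probability at least $1-\beta$, the function $f$ agrees with a member of $\mathrm{Maj}_k(\mathrm{HS}_d)$ on all but a $\beta$ fraction of $X$.
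2. Suppose a statistical query algorithm with tolerance $k^{-\gamma/2}$ learns $\mathrm{Maj}_k(\mathrm{HS}_d)$ with error $\epsilon$ and success probability $1/2$, for every distribution whose labels differ from the target with probability at most $\eta$. Then it makes $2^{k^{\Omega(1)}}$ queries.

A statistical query [19] is a $[-1,1]$-valued function of a labeled example. The answer is its expectation under the noisy distribution, up to the tolerance. Tolerance $k^{-\gamma/2}$ is the precision provided by $k^\gamma$ examples.

We replace digits by residues. Identify $y\in[M]^d$ with the integer $Y=\sum_jy_jM^{j-1}$.

**Lemma 6:** On $[M]^d$, every boolean function of $Y\bmod q$ is an integer combination of half-spaces of weight at most $dMq$. Here $q$ is any positive integer.

**Proof:** Let $a_j=M^{j-1}\bmod q$. Then $\langle a,y\rangle\equiv Y\pmod q$ and $0\le\langle a,y\rangle<dMq$. So the function equals $\varphi(\langle a,y\rangle)$ for some boolean $\varphi$. With $\varphi(-1)=0$, this is
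$$\sum_{0\le s<dMq}(\varphi(s)-\varphi(s-1))\,\mathbf 1[\langle a,y\rangle\ge s].\qquad\square$$

Let $\lambda\ge9$ and $r\ge1$ be integers. Put $t=\lambda^2r$, $\rho=4/\lambda$ and $Q=N^r$. For large $N$, fix distinct primes $q_1,\dots,q_t\in[N,2N]$. Call a nonempty subset of $[Q]$ *even* if, for each $i$, it meets every residue class modulo $q_i$ in an even number of points.

**Lemma 7:** There are at most $s^{ts}Q^{\rho s}$ even sets of size $s$.

**Proof:** List an even set as $Y_1,\dots,Y_s$. For each $i$, choose a perfect matching of the positions that pairs numbers congruent modulo $q_i$. There are at most $s^{ts}$ systems of $t$ matchings. Fix one that arises in this way, and let $c_{uw}$ count the matchings that pair $u$ with $w$. Then $\sum_wc_{uw}=t$. Any $r$ of the residues determine an element of $[Q]$, so $c_{uw}<r$.

Put each position in a set $B_0$ independently with probability $2/\lambda$, and let $Z_u=\sum_{w\in B_0}c_{uw}$. Then
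$$\mathbf EZ_u=2\lambda r,\qquad\mathrm{Var}\,Z_u\le\frac2\lambda\,rt=2\lambda r^2.$$
By Chebyshev's inequality, $\Pr[Z_u<r]\le2\lambda r^2/(\lambda r)^2=2/\lambda$. Hence for some choice of $B_0$, depending only on the matchings, the set $B=B_0\cup\{u:Z_u<r\}$ has size at most $\rho s$.

For $u\notin B$, the numbers in the positions of $B_0$ prescribe at least $r$ residues of $Y_u$, and so determine it. Thus at most $Q^{\rho s}$ lists fit the given matchings. □

**Proof of Theorem 4:** Choose $\lambda$ and $\sigma\in(0,1)$ so that $(1-2\rho)/(1/d+\sigma)>\gamma$. Let $r\ge\lambda^2/(\sigma\beta)^2$ be a multiple of $d$. Put $M=N^{r/d}$, and identify $[Q]$ with $[M]^d$.

Form $X$ by keeping each element of $[Q]$ independently with probability $Q^{-2\rho}$. Put $H=Q^{\rho/(2t)}$. By Lemma 7, the expected number of even subsets of $X$ of size at most $H$ is at most
$$\sum_{s\ge1}(H^tQ^{-\rho})^s=\sum_{s\ge1}Q^{-\rho s/2}=o(1).$$
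We can therefore fix an $X$ with no such subset and with $|X|\ge Q^{1-2\rho}/2$.

Take uniformly random tables $z_i:[q_i]\to\{0,1\}$, and let $f(Y)=\bigoplus_iz_i(Y\bmod q_i)$. The parity of $f$ over a nonempty set that is not even is a nonzero linear form in the tables, and is thus unbiased. It follows that any $H$ or fewer values of $f$ on $X$ are independent fair coins.

Apply Lemma 3 to $t$ fair coins with parameter $\sigma/\lambda^2$. The polynomial $p$ has degree at most $\sigma r$ and errs with probability at most $\beta^2$. Let
$$G(Y)=p\big(z_1(Y\bmod q_1),\dots,z_t(Y\bmod q_t)\big).$$
By Markov's inequality, with probability at least $1-\beta$ the functions $\mathbf 1[G>0]$ and $f$ differ on at most a $\beta$ fraction of $X$.

Each monomial of $G$ depends only on $Y$ modulo an integer at most $(2N)^{\sigma r}$. By Lemmas 6 and 2, $\mathbf 1[G>0]$ is a majority of at most $CN^{(1/d+\sigma)r}$ half-spaces, for a constant $C$. Let $N$ be the largest integer for which this is at most $k$. Then $k=\Theta(Q^{1/d+\sigma})$. For large $k$ we get $|X|\ge k^\gamma$, and $H\ge k^\mu$ for a constant $\mu>0$. This proves part 1.

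For part 2, apply part 1 with an exponent $\gamma'\in(\gamma,d)$ and with $\beta=\min(\eta,\kappa/2)$. The examples are $(x,f(x))$ for uniform $x\in X$. Put $\tau=k^{-\gamma/2}$ and $\ell=\lfloor\frac12k^{\min(\mu,\gamma'-\gamma)}\rfloor$.

Write a query as $\varphi_0(x)+(-1)^y\varphi_1(x)$, where $|\varphi_1|\le1$, and let $Z=\mathbf E_x[(-1)^{f(x)}\varphi_1(x)]$. The $2\ell$-th moment of $Z$ is the same as for fully independent signs, so it is at most $(2\ell-1)!!/|X|^\ell\le(\ell/|X|)^\ell$. Hence
$$\Pr_f[|Z|>\tau]\le\Big(\frac{\ell}{\tau^2|X|}\Big)^\ell\le2^{-\ell}.$$

Fix the coins of the algorithm, and consider the run in which every query is answered by $\mathbf E_x\varphi_0(x)$. Its queries and its hypothesis $h$ do not depend on $f$. Suppose it makes at most $2^\ell/8-1$ queries, and regard the correlation of $h$ with the label as one more.

With probability at least $1-1/8-\beta\ge5/8$ over $f$, three things hold: all the answers are valid, $f$ is $\beta$-close to a target $F$, and $h$ disagrees with $f$ with probability at least $(1-\tau)/2$. The error of $h$ relative to $F$ is then at least $1/2-\tau/2-\beta$, which exceeds $\epsilon$ for large $k$. Averaging over the coins gives an admissible $f$ on which the algorithm fails with probability above $1/2$. □

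Part 1 also limits low-degree methods. Take any polynomial of degree at most $k^\mu-1$ in the sample labels, with coefficients depending arbitrarily on the points. It is uncorrelated with $(-1)^{f(x)}$ at every unseen $x\in X$. We do not claim hardness against all efficient algorithms from this property; see [13] for structured noisy parities that are easy despite expansion.

## 6 Upper Bounds

Let $\mathcal C$ be a listable class of constant VC-dimension $v$. By Sauer's lemma, $\mathrm{Maj}_k(\mathcal C)$ has at most $k(2(n+1)^v)^k$ behaviors on $n$ points. Its VC-dimension is therefore $O(k\log k)$. By [14, Theorem 7], this many examples suffice in unbounded time under NSN, for fixed $\epsilon>2\eta$.

We now give the two polynomial-time bounds of Table 1. They also apply to half-spaces under the uniform distribution on the cube. Truncating the coordinates to a sufficiently large multiple of $\log k$ bits changes no clean label in the sample, with probability $1-o(1)$.

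The first algorithm is the cell-by-cell method of [10, 14], with the cells chosen by the familiar entropy increment argument.

**Theorem 5:** If $\mathcal C$ has cell exponent $c\ge2$ and $\epsilon=2\eta+\Delta$ with $\Delta>0$, then $\mathrm{Maj}_k(\mathcal C)$ is efficiently learnable under NSN from $O((k\log k)^c)$ examples.

**Proof:** Let $x$ be a uniformly random point of the received sample. Start with a single cell. While some listed concept $g$ has conditional entropy $H(g(x)\mid\text{cell of }x)>\Delta/(4k)$, in bits, refine all cells by $g$. At the end, output the hypothesis $h$ that gives each cell its majority label, and 0 to cells without sample points.

After $L$ refinements, the entropy of the cell of $x$ exceeds $L\Delta/(4k)$. It is also at most $c\log_2L+O(1)$. So the process stops within $L_0=O(k\log k)$ steps.

The binary entropy of $\theta$ is at least $\min(\theta,1-\theta)$. Hence, when the process stops, each concept differs from a function constant on cells on at most a $\Delta/(4k)$ fraction of the sample. The target, a function of $k$ concepts, differs from such a function on at most a $\Delta/4$ fraction.

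With probability at least $1-\delta/2$, at most an $\eta+\Delta/4$ fraction of the examples were altered. Then $h$ errs on at most an $\eta+\Delta/2$ fraction of the received sample, and on at most a $2\eta+3\Delta/4$ fraction of the clean sample.

Boolean functions of $L_0$ concepts have at most $(n+1)^{vL_0}2^{O(L_0^c)}$ behaviors on $n$ points, so their VC-dimension is $O(L_0^c)$. By uniform convergence (see [14, Theorem 2]), $O(L_0^c)$ clean examples estimate all their errors within $\Delta/4$, with probability at least $1-\delta/2$. □

The second algorithm uses the matching loss of [7].

**Theorem 6:** Without noise, or under random classification noise of known rate $\eta<1/2$, the class $\mathrm{Maj}_k(\mathcal C)$ is efficiently learnable to any fixed error from $O(k^2)$ examples.

**Proof:** Use labels $y=\pm1$. Let $U(s)=s^2/2$ for $|s|\le1$, and $U(s)=|s|-1/2$ otherwise. The loss $(1-2\eta)U(s)-ys$ is convex and 2-Lipschitz in $s$.

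Let $\mathcal G$ be the set of real combinations of the functions $\hat g$ of weight at most $k$. The target is the sign of some $G^*\in\mathcal G$ with $|G^*|\ge1$ everywhere. At a point with $G^*(x)\ge1$, the expected loss of a function $G$ exceeds that of $G^*$ by
$$(1-2\eta)\big(U(G(x))-G(x)+\tfrac12\big).$$
This is nonnegative, and it is at least $(1-2\eta)/2$ when $G(x)\le0$. The case $G^*(x)\le-1$ is symmetric. So the error of the sign of $G$ is at most $2/(1-2\eta)$ times its excess loss.

A class of constant VC-dimension has Rademacher complexity $O(1/\sqrt m)$, and taking signed convex combinations preserves this order. By contraction and bounded differences [9], empirical and expected losses differ by $O(k/\sqrt m)$ uniformly over $\mathcal G$, with probability at least $1-\delta$. Thus $m=O(k^2)$ suffices. Minimizing the empirical loss to a constant additive accuracy is a convex program over the listed concepts, and takes polynomial time. □

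## 7 Conclusion

Under the sparse LPN conjecture, the large samples of the composition theorem remain necessary for efficient learning when the outer function is a majority. The exponent must grow linearly with the dimension for half-spaces, and exponentially with the VC-dimension in general. Neither growth occurs under random classification noise or with unbounded running time.

Two questions remain open. For half-spaces and unrestricted polynomial-time algorithms we only place the exponent between $d/2$ and $d$, although Theorem 4 suggests that it is $d$. Also, our targets rely on cancellation between positive and negative votes. We do not know whether similar bounds hold for unions or intersections of $k$ concepts at error $2\eta+\Delta$.
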